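\documentclass[11pt,reqno]{amsart}
\usepackage[body={6.3in,9.3in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{Pairwise ranking: how many methods can disagree arbitrarily?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Principal Eigenvector, HodgeRank and Tropical Eigenvector belong to a one-parameter family of ranking methods, obtained from the Hadamard powers of a comparison matrix. Tran proved that any two of these three can output any two rankings of $n\ge4$ items. We ask how many members of the family can disagree in this way at once, and show that the answer is linear in $n$. Any $\lfloor n/2\rfloor$ members can be made to output any prescribed rankings. For large $n$, the first $\lceil n+8n/\log n\rceil$ Hadamard powers realize only a vanishing fraction of the tuples of rankings. For score vectors and nonnegative parameters the threshold is exact: the outputs of $r$ methods fill an open set if and only if $n\ge 2r$. We also show that a single matrix can produce $n^{\Omega(\log n)}$ different rankings as the exponent varies.
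\end{abstract}
\maketitle

\section{Introduction}

Paired comparisons of $n$ items can be stored in a skew-symmetric matrix $A$, where $A_{ij}$ is the margin by which $i$ beats $j$. They can also be stored in a positive reciprocal matrix
\[ X_k(A)=\big(e^{kA_{ij}}\big). \]
The number $k$ records the base of the exponential, and changing it replaces the reciprocal matrix by a Hadamard power. Let $v(X)$ be the Perron eigenvector of a positive matrix $X$. Each real $k\neq0$ gives a ranking method, with score vector
\[ p_k(A)=\frac1k\log v\big(X_k(A)\big). \]
The method $p_1$ is Saaty's Principal Eigenvector \cite{saaty}, and $p_{-1}$ is the inverse left eigenvector of \cite{jbw}. As $k\to0$ the scores converge to HodgeRank \cite{jlyy,tran2}, which we call $p_0$. As $k\to\infty$ they converge to the Tropical Eigenvector when that is unique \cite{abg,evd}, and we call it $p_\infty$. Tran \cite{tran2} named these methods, for $k>0$, the \emph{Perron family}. In this paper a \emph{method} is any $p_k$ with $k\in\R\cup\{\infty\}$.

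Tran \cite{tran} proved that for $n\ge4$ any two of $p_0,p_1,p_\infty$ can be made to produce any two rankings. Furtado and Johnson \cite{fj} recently obtained the same conclusion for the pair $p_1,p_{-1}$, answering a question of Boz\'oki and Csat\'o \cite{bc}. The dependence of the ranking on $k$ was observed by Genest, Lapointe and Drury \cite{gld} and has been studied further by Calvo and Mazurek \cite{cm}. An example in \cite{tran} follows one $4\times4$ matrix through several rankings as $k$ grows. These realizability theorems concern two methods at a time, although the family is infinite. This suggests the following question, which we have not seen asked.

\vskip10pt\noindent
\textbf{Problem.} How many methods can be made to rank the same data in arbitrarily prescribed ways? And how many different rankings can the whole family extract from one matrix?
\vskip10pt

A \emph{ranking} is a strict total order of the items. A tuple of rankings $(\sigma_1,\dots,\sigma_r)$ is \emph{realizable} for $(k_1,\dots,k_r)$ if there is a matrix $A$ such that, for every $l$, the vector $p_{k_l}(A)$ is defined, has no ties, and induces $\sigma_l$. Our main theorem answers the first question up to a factor of $2+o(1)$.

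\begin{thm}\label{thm:main}
\textup{(1)} Let $k_1,\dots,k_r\in\R\cup\{\infty\}$ be distinct and let $n\ge2r$. Then every $r$-tuple of rankings of $n$ items is realizable. The matrix $A$ can be taken arbitrarily close to $0$.

\textup{(2)} For $(k_1,\dots,k_r)=(1,\dots,r)$, at most $(19r)^{n(n-1)}16^{rn}$ tuples are realizable. If $n$ is sufficiently large and $r\ge n+8n/\log n$, this is a fraction at most $e^{-n^2/2}$ of all $(n!)^r$ tuples.
\end{thm}

Let $\rho(n)$ be the largest $r$ such that any $r$ distinct methods realize all tuples. Then
\[ \lfloor n/2\rfloor\le\rho(n)\le(1+o(1))\,n. \]
The case $r=2$ of part (1) contains the theorems of \cite{tran} and \cite{fj}, with the same bound $n\ge4$. With eight items, HodgeRank, Tropical Eigenvector and the right and inverse left eigenvectors can return any four rankings, on data with arbitrarily small consistency index.

For score vectors we can locate the threshold exactly. Scores are taken modulo additive constants, so they lie in $\Sc=\R^n/\R\one$.

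\begin{thm}\label{thm:scores}
Let $n\ge2$ and let $k_1,\dots,k_r\in[0,\infty]$ be distinct. The set of tuples $(p_{k_1}(A),\dots,p_{k_r}(A))$ has nonempty interior in $\Sc^r$ if and only if $n\ge2r$.
\end{thm}

On the second question, we show that the number of rankings produced by one matrix is not bounded by any polynomial in $n$.

\begin{thm}\label{thm:path}
\textup{(1)} There is a constant $c>0$ with the following property. For all sufficiently large $n$, there are an $n\times n$ skew-symmetric matrix $A$ and numbers $0<k_1<\dots<k_L$, with $L\ge n^{c\log n}$, such that the vectors $p_{k_j}(A)$ induce $L$ different rankings. Moreover, the winner alternates between two fixed items as $j$ increases.

\textup{(2)} For every $n\times n$ skew-symmetric $A$, one can remove at most $4^{n^2}$ points from $(0,\infty)$ so that the order induced by $p_k(A)$, ties included, is constant on each remaining interval.
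\end{thm}

Both questions have counterparts for positional voting rules, which Saari answered in \cite{saari84,saari92}. We borrow from him the idea of perturbing data on which all methods report a complete tie. Positional scores are linear in the data and in the rule, while $p_k(A)$ is linear in neither $A$ nor $k$. The count in Theorem \ref{thm:main}(2) follows the approach of Warren \cite{warren} to sign patterns. Theorem \ref{thm:path}(1) is a reduction to Carstensen's lower bound for parametric shortest paths \cite{carstensen}.

Section \ref{sec:methods} collects basic properties of the methods. Section \ref{sec:geom} computes their derivatives at matrices with cyclic symmetry. The three theorems are proved in Section \ref{sec:proofs}, and Section \ref{sec:open} lists what remains open.

\section{The methods}\label{sec:methods}

\noindent\textbf{Notations.} Let $\A$ be the space of real skew-symmetric $n\times n$ matrices, and let $N=\binom n2$ be its dimension. We write $dp_k[B]$ for the derivative of $p_k$ in the direction $B$, at a point which will be clear from context. It is extended $\C$-linearly to complex skew-symmetric $B$. Logarithms are natural.

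\subsection{Finite parameters}
HodgeRank is $p_0(A)=\frac1nA\one$. The Perron root of a positive matrix is simple, so each $p_k\colon\A\to\Sc$ with $k$ finite is real analytic.

\begin{lem}\label{lem:deriv}
Let $k\in\R$, and let $\lambda$ and $v$ be the Perron root and vector of $X=X_k(A)$. Define the stochastic matrix $P$ by $P_{ij}=X_{ij}v_j/(\lambda v_i)$. Then $u=dp_k[B]$ is the only solution, modulo constants, of
\begin{equation}\label{eq:deriv}
(I-P)u\equiv\Big(\sum_jP_{ij}B_{ij}\Big)_i \pmod{\one}.
\end{equation}
\end{lem}

\begin{proof}
For $k=0$ all entries of $P$ are $1/n$ and the formula is immediate. For $k\ne0$, the vector $p=p_k(A)$ satisfies $\sum_j\exp\big(k(A_{ij}+p_j-p_i)\big)=\lambda$ for all $i$. Differentiating shows that $\sum_jP_{ij}(B_{ij}+u_j-u_i)$ does not depend on $i$, which is \eqref{eq:deriv}. The solution is unique because $1$ is a simple eigenvalue of $P$.
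\end{proof}

\subsection{Tropical Eigenvector}
A tropical eigenvector of $A$ is a vector $m$ such that $\max_j(A_{ij}+m_j-m_i)$ takes the same value $\lambda$ for all $i$. This $\lambda$ is the largest mean weight of a cycle, and the cycles attaining it are called critical. We set $p_\infty(A)=m$ when $m$ is unique in $\Sc$. This is the case if there is only one critical cycle. At each point of its domain, $p_\infty$ agrees with one of finitely many linear maps. See \cite{butkovic} for these facts.

We will use the following cones of linearity, which come from \cite{st}. Let $f$ be a map from the set of items to itself whose graph has exactly one cycle. The equations
\begin{equation}\label{eq:trop}
A_{i,f(i)}+m_{f(i)}-m_i=\lambda\qquad\text{for all }i
\end{equation}
determine $\lambda$, by summing around the cycle, and then determine $m\in\Sc$. The solution $m=m_f(A)$ is linear in $A$. Let $\mathcal C_f$ be the open cone on which it satisfies $A_{ij}+m_j-m_i<\lambda$ for all $j\ne f(i)$. On $\mathcal C_f$ the cycle of $f$ is the only critical cycle, so $p_\infty=m_f$ there.

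\subsection{Symmetries}
Every method commutes with relabeling of the items. Every method also commutes with \emph{translation}: for $z\in\R^n$,
\begin{equation}\label{eq:transl}
p_k\big(A+(z_i-z_j)_{ij}\big)=p_k(A)+z.
\end{equation}
Both properties follow directly from the eigenvector equations, as noted in \cite{tran}. Since $p_k(0)=0$, equation \eqref{eq:transl} settles Theorems \ref{thm:main}(1) and \ref{thm:scores} for $r=1$.

\section{Geometry of the methods near a tie}\label{sec:geom}

\subsection{Circulant matrices}
Label $q\ge3$ items by $\Z_q$, and put
\[ D=\lfloor (q-1)/2\rfloor,\qquad \Omega=\{a\in\R^D: a_1>\dots>a_D>0\}. \]
For $a\in\Omega$, let $C(a)$ have entries $a_d$ at $(i,i+d)$ and $-a_d$ at $(i+d,i)$, for $i\in\Z_q$ and $1\le d\le D$. Its other entries are zero. Then $C(a)\in\mathcal C_f$ for $f(i)=i+1$. So every method is analytic near $C(a)$, and by symmetry every method ties all items at $C(a)$.

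For a $q$-th root of unity $\omega$, put $e_\omega=(\omega^i)_{i\in\Z_q}$. The vectors $e_\omega$ with $\omega\neq1$ form a basis of $\C^q/\C\one$. For $1\le d\le D$, let $B^{\omega,d}$ have entries $\omega^i$ at $(i,i+d)$ and $-\omega^i$ at $(i+d,i)$, and zeros elsewhere. If $q$ is even and $\omega^{q/2}=-1$, the same rule consistently defines $B^{\omega,q/2}$. Finally, put
\[ g_k(a,\zeta)=e^{ka}-\zeta e^{-ka}. \]

\begin{lem}\label{lem:circ}
Let $\omega\ne1$. At $C(a)$ we have $dp_k[B^{\omega,d}]=\gamma\, R_d\,e_\omega$, where $\gamma\neq0$ does not depend on $d$, and the row $R=(R_d)$ is as follows.
\begin{itemize}
\item For finite $k$, $R_d=g_k(a_d,\omega^{-d})$ if $d\le D$, and $R_{q/2}=1$ if $B^{\omega,q/2}$ is defined.
\item For $k=\infty$, $R=(1,0,\dots,0)$.
\end{itemize}
\end{lem}

\begin{proof}
For finite $k$, the matrix $P=X/\lambda$ is a positive stochastic circulant. Hence $Pe_\omega=\theta e_\omega$ with $\theta\ne1$. For $d\le D$, row $i$ of $B^{\omega,d}$ has $\omega^i$ in column $i+d$ and $-\omega^{i-d}$ in column $i-d$. For $d=q/2$ it has the single nonzero entry $\omega^i$, at a position where $X$ equals $1$. In both cases the right side of \eqref{eq:deriv} is $R_de_\omega/\lambda$, so we may take $\gamma=1/(\lambda(1-\theta))$. For $k=\infty$, solving \eqref{eq:trop} gives $m_f(B^{\omega,1})=e_\omega/(1-\omega)$, and $m_f(B^{\omega,d})=0$ for $d>1$.
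\end{proof}

We call $R$ the \emph{response row} of the method at $\omega$. The next lemma will show that different methods have independent response rows. For distinct real numbers $k_1,\dots,k_s$ and $\zeta\in\C$, let $V_\zeta\subseteq\C^s$ be the span of the vectors $(g_{k_l}(a,\zeta))_{l\le s}$ as $a$ runs over $\R$.

\begin{lem}\label{lem:det}
If $\zeta\ne\pm1$, then $V_\zeta=\C^s$. Moreover, $\det\big(g_{k_l}(a_d,\zeta_d)\big)_{l,d\le s}$ is not identically zero in $(a_1,\dots,a_s)$ in each of the following cases:
\begin{enumerate}
\item[(i)] $\zeta_d=\omega^{-d}$ for a root of unity $\omega\ne1$;
\item[(ii)] all $k_l\ge0$, and some $\zeta_d\ne1$.
\end{enumerate}
\end{lem}

\begin{proof}
Write a linear functional on $\C^s$ as a function $c\colon\R\to\C$ supported on $\{k_1,\dots,k_s\}$. Distinct exponentials are linearly independent, so $c$ annihilates $V_\zeta$ if and only if
\[ c(k)=\zeta\,c(-k)\qquad\text{for all }k\in\R. \]
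If $\zeta^2\ne1$, this forces $c=0$. For $\zeta=1$ it says that $c$ is even, and for $\zeta=-1$ that $c$ is odd. Therefore
\[ \dim V_1\ge\lfloor s/2\rfloor,\qquad \dim V_{-1}\ge\lceil s/2\rceil,\qquad V_1+V_{-1}=\C^s. \]

Column $d$ of the determinant depends only on $a_d$. By multilinearity it is enough to choose linearly independent vectors, one from each $V_{\zeta_d}$. By Rado's theorem \cite{rado}, this is possible if $\dim\sum_{d\in J}V_{\zeta_d}\ge|J|$ for every set $J$ of columns. For nonempty $J$ the sum is $\C^s$, unless the $\zeta_d$ with $d\in J$ all equal $1$ or all equal $-1$.

In case (i), consecutive $\zeta_d$ differ and $\zeta_1\neq1$. So the value $1$ occurs at most $\lfloor s/2\rfloor$ times, and $-1$ at most $\lceil s/2\rceil$ times, as required. In case (ii), an annihilating $c$ is supported at $0$ and satisfies $(1-\zeta)c(0)=0$. So $V_{-1}=\C^s$ and $\dim V_1\ge s-1$, while the value $1$ occurs at most $s-1$ times.
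\end{proof}

\subsection{Circulant matrices with one extra item}
When $n=2r$, the spaces $\A$ and $\Sc^r$ have the same dimension. Changing $a$ changes no score at $C(a)$, so the joint derivative of $r$ methods is singular there. To handle this case of Theorem \ref{thm:scores}, we use a circulant on $n-1$ items.

\begin{lem}\label{lem:apex}
Let $n=2r\ge4$ and $\infty\ge k_1>\dots>k_r\ge0$. There is a matrix near which $(p_{k_1},\dots,p_{k_r})$ is analytic and has invertible derivative.
\end{lem}

\begin{proof}
Put $q=n-1$, so that $D=r-1$. Label the items by $\Z_q\cup\{*\}$, and let $A$ be $C(a)$ bordered by a zero row and column. If $k_1=\infty$, replace $p_\infty$ for now by the linear map $m_f$, where $f(i)=i+1$ on $\Z_q$ and $f(*)=0$.

For finite $k$, the Perron vector of $X_k(A)$ is $(1,\dots,1,t_k)$ by symmetry, and
\begin{equation}\label{eq:t}
\lambda=1+\sum_{d=1}^{D}2\cosh(ka_d)+t_k,\qquad (\lambda-1)t_k=q.
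\end{equation}
Extend $e_\omega$ and $B^{\omega,d}$ by zeros. Let $B^{\omega,*}$ have entries $\omega^i$ at $(i,*)$ and $-\omega^i$ at $(*,i)$, and let $e_*$ be the unit vector of the extra item. The $e_\omega$ with $\omega\ne1$, together with $e_*$, form a basis of $\C^n/\C\one$. For each $\omega$ we use the $r$ directions $B^{\omega,1},\dots,B^{\omega,D},B^{\omega,*}$.

Let $\omega\ne1$ and let $k$ be finite. Since $\sum_i\omega^i=0$, the vector $e_\omega$ is again an eigenvector of $P$, with eigenvalue different from $1$. By \eqref{eq:deriv}, the derivatives in our $r$ directions are multiples of $e_\omega$. Up to a common nonzero factor, the coefficients are
\begin{equation}\label{eq:row1}
\big(g_k(a_1,\omega^{-1}),\ \dots,\ g_k(a_D,\omega^{-D}),\ t_k\big).
\end{equation}
For $m_f$ the same holds modulo $e_*$, with the row $(1,0,\dots,0)$.

Now let $\omega=1$. Here the derivatives are multiples of $e_*$. By \eqref{eq:transl}, the direction $B^{1,*}$ gives $-e_*$. For $B^{1,d}$ and finite $k$, substitute $u=\varphi e_*$ in \eqref{eq:deriv} and subtract row $i$ from row $*$. This gives $(\lambda+t_k-1)\varphi=-2\sinh(ka_d)$. So the row of coefficients is a nonzero multiple of
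\[ \big(2\sinh(ka_1),\ \dots,\ 2\sinh(ka_D),\ \lambda+t_k-1\big). \]
For $m_f$ it is $-(1,0,\dots,0,1)$, by \eqref{eq:trop}. Subtract the first $D$ columns from the last. By \eqref{eq:t}, the row for finite $k$ becomes
\begin{equation}\label{eq:row2}
\Big(2\sinh(ka_1),\ \dots,\ 2\sinh(ka_D),\ 2t_k+2\sum_de^{-ka_d}\Big),
\end{equation}
and the row for $m_f$ becomes $-(1,0,\dots,0)$.

We now have an $r\times r$ matrix for each $\omega$, with one row per method. If all of them are nonsingular, the joint derivative is onto. Indeed, $\omega=1$ supplies $(\C e_*)^r$, and each other $\omega$ supplies $(\C e_\omega)^r$ modulo that subspace. If $k_1=\infty$, we may delete the first row and column of each matrix without affecting nonsingularity.

Fix $\alpha\in\Omega$, set $a=T\alpha$, and let $T\to\infty$. For $k>0$, equation \eqref{eq:t} gives $t_k\sim qe^{-Tk\alpha_1}$. Put $\alpha_r=-\alpha_1$ in the case of \eqref{eq:row1}, and $\alpha_r=-\alpha_D$ in the case of \eqref{eq:row2}. Then entry $(l,d)$ has the form
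\[ (c_{ld}+o(1))\,e^{Tk_l\alpha_d}. \]
We have $c_{ld}\ne0$ whenever $k_l>0$. If $k_r=0$, the last row is constant and its last entry is positive. So all diagonal coefficients $c_{ll}$ are nonzero. Both $(k_l)$ and $(\alpha_d)$ are strictly decreasing. By the rearrangement inequality, the diagonal term of the determinant has strictly larger exponent than every other term. Hence all the matrices are nonsingular for large $T$. The derivative is then onto, and so invertible.

Finally, suppose $k_1=\infty$. At $A$, the vector $m_f(A)=(0,\dots,0,-a_1)$ satisfies the inequalities defining $\mathcal C_f$, except that those for $(*,j)$ with $j\in\Z_q\setminus\{0\}$ are equalities. A small increase of $A_{*0}=-A_{0*}$ moves $A$ into $\mathcal C_f$, where $p_\infty=m_f$, and keeps the derivative invertible.
\end{proof}

\section{Proofs of the theorems}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}(1)}
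By adding methods we may assume $r=\lfloor n/2\rfloor\ge2$. Order them so that $k_1,\dots,k_{r-1}$ are finite, and put $F=(p_{k_1},\dots,p_{k_{r-1}})$. We will find a matrix at which these $r-1$ methods tie all items and can be perturbed freely, while the last method has no ties. This extends the device used for two methods in \cite{tran}.

Take $q=n$ and consider two conditions on $a\in\Omega$.
\begin{enumerate}
\item[(a)] For each $\omega\ne1$, the response rows of the first $r-1$ methods, in columns $1,\dots,r-1$, form a nonsingular matrix.
\item[(b)] For a fixed primitive $n$-th root of unity $\omega_0$, the response rows of all $r$ methods, in columns $1,\dots,r$, form a nonsingular matrix.
\end{enumerate}
In (b), column $r$ exists for even $n$ because $\omega_0^{n/2}=-1$.

The determinants in (a) are not identically zero, by Lemma \ref{lem:det}(i). For (b), if $k_r=\infty$, first delete its row and the first column. We have $\omega_0^d\ne\pm1$ for $1\le d<n/2$. So by Lemma \ref{lem:det}, each remaining column with $d<n/2$ runs through a spanning set as $a_d$ varies. There is at most one other column, and it is the vector of ones. Hence this determinant is not identically zero either. All these determinants are analytic in $a$, so there are arbitrarily small $a\in\Omega$ satisfying (a) and (b).

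By (a) and Lemma \ref{lem:circ}, the complexified derivative of $F$ at $C(a)$ is onto. So $F$ is a submersion there, and $F^{-1}(0)$ is a manifold near $C(a)$. By (b), there is a complex skew-symmetric $B$ with
\[ dF[B]=0,\qquad dp_{k_r}[B]=e_{\omega_0}. \]
The coordinates of $e_{\omega_0}$ are distinct, so we can choose $c\in\C$ such that $\operatorname{Re}(ce_{\omega_0})$ has distinct coordinates. Move a short way along a curve in $F^{-1}(0)$ that leaves $C(a)$ with velocity $\operatorname{Re}(cB)$. Since $p_{k_r}(C(a))=0$, we reach a matrix $A_0$ such that $F(A_0)=0$, the map $F$ is a submersion at $A_0$, and $p_{k_r}(A_0)$ has no ties. Let $\tau$ be the ranking induced by $p_{k_r}(A_0)$.

On a small neighborhood of $A_0$, the last method always returns $\tau$. The image of this neighborhood under $F$ is a neighborhood of $0$ in $\Sc^{r-1}$. So it contains score vectors inducing any $r-1$ given rankings. Thus all tuples ending in $\tau$ are realizable, and relabeling the items gives all tuples. Every matrix used can be taken arbitrarily close to $0$. \qed

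\subsection{Proof of Theorem \ref{thm:scores}}
If $n<2r$, then $N<r(n-1)=\dim\Sc^r$. The set of tuples lies in a finite union of smooth images of $\A$, so it has measure zero.

If $n\ge2r$, we may again assume $r=\lfloor n/2\rfloor\ge2$. It is enough to find a point where the joint derivative is onto. For even $n$, this is Lemma \ref{lem:apex}. For odd $n$, use $C(a)$ with $q=n$ and $D=r$. We need the $r\times r$ matrix of response rows to be nonsingular for each $\omega\ne1$. If one of the methods is $p_\infty$, delete its row and the first column. In either case column $2$ is present, and $\omega^{-2}\ne1$ because $n$ is odd. By Lemma \ref{lem:det}(ii), a generic $a\in\Omega$ works. \qed

\subsection{Proof of Theorem \ref{thm:main}(2)}
We attach a critical point to each realizable tuple, and count critical points with the two-homogeneous B\'ezout theorem \cite{ms}. That theorem concerns $M_1+M_2$ polynomial equations on $\C^{M_1}\times\C^{M_2}$, where equation $i$ has degrees at most $d_i$ and $d_i'$ in the two groups of variables. It says that the number of isolated solutions is at most the coefficient of $\alpha^{M_1}\beta^{M_2}$ in $\prod_i(d_i\alpha+d_i'\beta)$.

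\vskip6pt\noindent
\emph{From tuples to critical points.}
Let $\X\subset\R^{2N}$ be the $N$-dimensional manifold of positive reciprocal matrices, with the off-diagonal entries $x_{ij}$ as coordinates. Let $\lambda_l$ and $v^l$ be the Perron root and vector of the $l$-th Hadamard power, normalized by $v_n^l=1$. Let $\mathcal I$ be the set of the $2rN$ triples $(l,i,j)$ with $i\ne j$, and define $\phi_{lij}=v_i^l-v_j^l$ on $\X$.

Pick one realizing matrix for each realizable tuple. Choose $\epsilon_0>0$ smaller than all values of the $|\phi_{lij}|$ at these matrices. By Sard's theorem there is $\epsilon\in(0,\epsilon_0)^{\mathcal I}$ such that, for every $J\subseteq\mathcal I$, the point $(\epsilon_\iota)_{\iota\in J}$ is a regular value of $(\phi_\iota)_{\iota\in J}$. Then
\[ \X_J=\{x\in\X:\phi_\iota(x)=\epsilon_\iota\text{ for all }\iota\in J\} \]
is a manifold, and it is empty if $|J|>N$. Almost every linear function restricts to a Morse function on a given submanifold of Euclidean space \cite[Ch.~1]{gp}. So we may choose $\psi(x)=\sum c_{ij}x_{ij}$, with all $c_{ij}>0$, that is Morse on every $\X_J$. Its sublevel sets in $\X$ are compact, because $x_{ij}x_{ji}=1$.

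For a realizable tuple $\sigma$, let $Q_\sigma\subset\X$ be defined by the inequalities
\[ \phi_{lij}\ge\epsilon_{lij}\quad\text{whenever $\sigma_l$ ranks $i$ above $j$.} \]
These sets are closed, nonempty and pairwise disjoint. Let $x_\sigma$ minimize $\psi$ on $Q_\sigma$, and let $J$ index the inequalities that are tight at $x_\sigma$. A neighborhood of $x_\sigma$ in $\X_J$ lies in $Q_\sigma$, so $x_\sigma$ is a critical point of $\psi|_{\X_J}$. Hence the number of realizable tuples is at most the total number of critical points on the manifolds $\X_J$ with $|J|\le N$.

\vskip6pt\noindent
\emph{Counting critical points.}
Fix $J$. Treat $v_1^l,\dots,v_{n-1}^l,\lambda_l$, for $l\le r$, as $rn$ further variables. The graph of these functions over $\X_J$ is locally defined by
\[ x_{ij}x_{ji}=1,\qquad v_i^l+\sum_{j\ne i}(x_{ij})^l\,v_j^l=\lambda_lv_i^l,\qquad v_i^l-v_j^l=\epsilon_{lij}\ \text{ for }(l,i,j)\in J. \]
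These $N+rn+|J|$ equations have independent gradients along the graph. Indeed, the Jacobian of the eigenvector equations in the new variables is invertible, since Perron roots are simple. The last group of equations is then independent by the choice of $\epsilon$.

Introduce a Lagrange multiplier for each equation. The Lagrange conditions for $\psi$ form a square polynomial system in the $2N$ variables $x$ and $M$ other variables, where
\[ M=N+2rn+|J|\le 2N+2rn. \]
At a nondegenerate critical point, the Jacobian of this system is an invertible bordered Hessian. So every critical point of $\psi|_{\X_J}$ gives an isolated complex solution.

The $N$ reciprocity equations have degrees $(2,0)$. Each of the other $N+M$ equations has degree at most $r$ in $x$ and at most $2$ in the remaining variables. The coefficient of $\alpha^{2N}\beta^M$ in $(2\alpha)^N(r\alpha+2\beta)^{N+M}$ is
\[ 2^{N+M}\binom{N+M}{N}r^N\le4^{N+M}r^N\le(64r)^N16^{rn}. \]
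There are $\sum_{j\le N}\binom{2rN}{j}\le(2er)^N$ choices of $J$. Since $128e<19^2$, at most $(19r)^{2N}16^{rn}$ tuples are realizable.

For the last assertion, write $r=\xi n$ with $\xi\ge1$. We have $n!\ge(n/e)^n$ and $\log(19\xi)\le\xi\log19$. So the logarithm of the realizable fraction is at most
\[ n^2\Big(\log(19\xi n)-\xi\log\frac n{16e}\Big)\le n^2\big(\log n-\xi(\log n-7)\big). \]
For $\xi\ge1+8/\log n$ and sufficiently large $n$, this is at most $-n^2/2$. \qed

\subsection{Proof of Theorem \ref{thm:path}}
We use the following theorem of Carstensen. Later proofs are due to Mulmuley and Shah \cite{mshah} and to Gajjar and Radhakrishnan \cite[Theorem 1 and its proof]{gr}.

\begin{thm}[\cite{carstensen}]\label{thm:car}
For all large $\nu$, there is a simple acyclic digraph on at most $\nu$ vertices, with vertices $s,t$ and arc weights $w_e(k)=b_e+ka_e$, in which $\nu^{\Omega(\log\nu)}$ different $s$--$t$ paths are each the unique shortest path for some real $k$.
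\end{thm}

The entries of $X_k(A)$ provide the slopes $a_e$, but have no room for the intercepts $b_e$. We create the intercepts with nearly critical $3$-cycles.

\begin{lem}\label{lem:sim}
Let $G$ be an acyclic digraph with $\nu$ vertices and $\eta$ arcs, in which every vertex has a path to $t$. Give the arcs weights $w_e(k)=b_e+ka_e$ with $b_e>0$. Let $W_x(k)$ be the largest weight of a path from $x$ to $t$. Let $K\subset(0,\infty)$ be finite, let $\delta>0$, and let $n\ge\nu+3\eta+2$.

Then there are $S>0$ and $A\in\A$, whose items include the vertices and the arcs of $G$, with the following property. For each $k\in K$, the Perron vector of $X_k(A)$, normalized by $v_t=1$, satisfies
\[ \big|S^{-1}\log v_x-W_x(k)\big|<\delta,\qquad \big|S^{-1}\log v_e-w_e(k)-W_y(k)\big|<\delta \]
for every vertex $x$, and every arc $e$ with head $y$.
\end{lem}

\begin{proof}
Put $\epsilon_e=e^{-Sb_e}$, and build a weighted digraph $H$ on $n$ items as follows.
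\begin{itemize}
\item Replace each arc $e=(x,y)$ by a path $x\to e\to y$ with weights $0,\ Sa_e$.
\item Attach to each item $e$ a triangle $e\to e'\to e''\to e$ with weights $-\epsilon_e,\ 0,\ 0$.
\item Attach to $t$ a triangle $t\to t'\to t''\to t$ with weights $0,\ 0,\ 0$.
\item Give each unused item one arc of weight $0$, pointing to $t$.
\end{itemize}
Let $Y_k$ have entry $e^{kh}$ at each arc of $H$ of weight $h$, and $0$ elsewhere. The triangles are the only cycles of $H$. The one at $t$ contributes the three cube roots of unity to the spectrum of $Y_k$. The others contribute eigenvalues of modulus $e^{-k\epsilon_e/3}<1$. So the spectral radius of $Y_k$ is $1$, and it is a simple eigenvalue. Its eigenvector $u$ with $u_t=1$ is positive and satisfies
\[ u_e=\frac{e^{kSa_e}}{1-e^{-k\epsilon_e}}\,u_y\quad\text{for } e=(x,y),\qquad u_x=\sum_{e\text{ leaving }x}u_e\quad\text{for vertices }x\ne t. \]
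As $S\to\infty$, the fraction is asymptotic to $k^{-1}e^{Sw_e(k)}$. By induction backwards from $t$,
\[ S^{-1}\log u_x\to W_x(k),\qquad S^{-1}\log u_e\to w_e(k)+W_y(k). \]
Fix $S$ so large that all errors are less than $\delta/2$ for $k\in K$.

The digraph $H$ has no loops or $2$-cycles. So we can set $A_{ij}=T+h=-A_{ji}$ for each arc $i\to j$ of weight $h$, and set all other entries to $0$. For $k>0$, we have $e^{-kT}X_k(A)\to Y_k$ as $T\to\infty$. The Perron roots of these matrices tend to $1$. Every limit point of their unit Perron vectors is fixed by $Y_k$, and is therefore a positive multiple of $u$. Hence any sufficiently large $T$ works.
\end{proof}

\noindent\textbf{Proof of part (1).}
Take the digraph of Theorem \ref{thm:car} with $\nu=\lfloor\sqrt n/2\rfloor$. Negate the weights and shift the parameter. We obtain $0<k_1<\dots<k_{L'}$, with $L'=n^{\Omega(\log n)}$, and distinct paths $\pi_j$ such that $\pi_j$ is the unique longest $s$--$t$ path at $k_j$. Choose a height function that strictly decreases along arcs, and add to each $b_e$ the same large multiple of the height lost along $e$. This makes all $b_e$ positive and changes all $s$--$t$ path weights by the same amount.

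Label each arc $e$ by an independent uniform bit $\chi(e)\in\Z_2$. The parity of a path is the sum of its labels. Two distinct paths have different parities with probability $1/2$. So for some labeling, at least half of the pairs $\pi_j,\pi_{j+1}$ have different parities. Pass to a subsequence of length $L\ge L'/2$ along which the parities alternate.

Form the double cover, with vertices $(x,i)$ for $i\in\Z_2$. Each arc $e=(x,y)$ gives two arcs $(x,i)\to(y,i+\chi(e))$ of weight $w_e(k)$. Delete the vertices that cannot reach $(t,0)$. The paths from $s_i=(s,i)$ to $(t,0)$ correspond to the $s$--$t$ paths of parity $i$. The cover has at most $2\nu$ vertices and $\nu^2$ arcs, and $2\nu+3\nu^2+2\le n$ for large $n$. So Lemma \ref{lem:sim} applies, with $K=\{k_1,\dots,k_L\}$.

If $\delta$ is small enough, the uniqueness of $\pi_j$ gives two properties of $p_{k_j}(A)$.
\begin{itemize}
\item Of $s_0$ and $s_1$, the one indexed by the parity of $\pi_j$ has strictly higher score.
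\item Follow the lift of $\pi_j$ from that vertex. At each step, the next arc of the lift has strictly higher score than all other arcs leaving the same vertex.
\end{itemize}
Using \eqref{eq:transl}, add the same large constant to the scores of $s_0$ and $s_1$, so that they take the top two places at every $k_j$. Then apply a small generic translation to remove all ties at the $k_j$. Both properties persist. The winner now alternates between $s_0$ and $s_1$. The ranking at $k_j$ determines $\pi_j$, so the $L$ rankings are different. \qed

\vskip10pt\noindent\textbf{Proof of part (2).}
Fix items $i\ne j$, and let $c$ be the row vector with $cv=v_i-v_j$. Write $X=X_k(A)$, with Perron root $\lambda(k)$ and unit Perron vector $v(k)$. If the analytic function $cv(k)$ vanishes identically, the two items are always tied. Suppose it does not.

As in \cite{os}, consider the Kalman matrix with rows $c,cX,\dots,cX^{n-1}$. Its kernel $U(k)$ is $X$-invariant by the Cayley--Hamilton theorem, and it contains $v(k)$ if and only if $cv(k)=0$. Among the minors of this matrix that are not identically zero in $k$, let $\Delta(k)$ be one of largest size.

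We claim that every zero of $cv(k)$ is a zero of $\Delta$. Suppose instead that $cv(k_0)=0$ and $\Delta(k_0)\ne0$. Near $k_0$, the space $U(k)$ has constant dimension and varies continuously. At $k_0$, the restriction of $X$ to $U(k_0)$ has the eigenvalue $\lambda(k_0)$. So for nearby $k$, the restriction to $U(k)$ has an eigenvalue close to $\lambda(k_0)$. The Perron root is simple, so that eigenvalue is $\lambda(k)$, and $v(k)\in U(k)$. Thus $cv(k)$ vanishes on an interval, a contradiction.

The minor $\Delta$ is a polynomial of degree at most $0+1+\dots+(n-1)=N$ in the $2N$ off-diagonal entries of $X$. It is therefore a nonzero linear combination of at most $\binom{3N}{N}\le8^N$ real exponentials in $k$. By Rolle's theorem it has fewer than $8^N$ real zeros. Summing over the $N$ pairs of items gives at most $N8^N\le4^{n^2}$ points. \qed

\section{Discussion and Open Problems}\label{sec:open}

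Counting dimensions gives the correct threshold for scores. It does not bound $\rho(n)$, because a set of low dimension can meet every ranking region. Our bounds on $\rho(n)$ leave a factor of two.

\vskip10pt\noindent
\textbf{Problem 1:} \emph{Is $\rho(n)=(\frac12+o(1))n$?}
\vskip10pt

The lower bound in Theorem \ref{thm:main} holds for every choice of parameters. The upper bound uses the integers $1,\dots,r$, so that the eigenvector equations are polynomials of small degree.

\vskip10pt\noindent
\textbf{Problem 2:} \emph{Can superlinearly many methods realize all tuples, if their real parameters are chosen well?}
\vskip10pt

The bounds in Theorem \ref{thm:path} are far apart, and the upper bound exceeds $n!$. The matrices in its first part also have very large entries, unlike those in Theorem \ref{thm:main}(1).

\vskip10pt\noindent
\textbf{Problem 3:} \emph{For large $n$, can one matrix produce exponentially many rankings as $k$ varies? Can it produce all of them?}

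\section{Summary}

The arbitrary disagreement of two methods on four items is the first case of a general rule: any $r$ methods of the Perron family can disagree arbitrarily on $2r$ items. For score vectors and parameters in $[0,\infty]$, the number $2r$ is exact. For rankings, the first $r$ Hadamard powers need at least $(1-o(1))r$ items, so linear growth is the correct order. When the base of the exponential is left free, one additive comparison matrix can yield superpolynomially many rankings and change its winner superpolynomially often.

\end{document}
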